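# The repeated BNS update without the spectral radius condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vlček and Lukšan showed that the limited-memory BNS update can be repeated infinitely many times if a certain low-order matrix $C$ has spectral radius less than one. They proved global convergence of the resulting method under safeguards that keep this radius below a fixed $\rho<1$. We remove the spectral radius condition from both results.

First, we give a necessary and sufficient condition for convergence of the repeated Hessian approximations, and a formula for their limit, which may be singular. The condition holds whenever $-1$ is not an eigenvalue of $C$. Second, for strongly convex functions with a Lipschitz gradient and Wolfe stepsizes, we prove R-linear convergence with any finite or infinite number of repetitions, provided that the standard update is used when a sufficient descent test fails. Without this test there is no uniform rate, although the method with two uncorrected pairs and positive definite matrices still converges. If the function is also twice continuously differentiable and the memory is at least the dimension, a version with uncorrected pairs, unit trial steps and a sufficiently large threshold converges R-superlinearly.

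**Keywords:** Unconstrained minimization, limited-memory variable metric methods, repeated BFGS update, Stein equation, global convergence, superlinear convergence

## 1 Introduction

We study limited-memory variable metric (VM) methods for the problem

$$\min f(x):\ x\in\mathcal R^N,$$

with $f$ differentiable, in which the stored difference vectors are used more than once in each iteration.

The L-BFGS method [12] and its matrix form, the BNS method [5], pass through the stored vectors once. Al-Baali [1, 2] proposed extra updates, and Vlček and Lukšan [17] passed to the limit. In the notation of Section 2, their Theorem 3.1 states that if $\varrho(C)<1$, then the repeated update converges to

$$H_+=SX^*S^T+(I-SA^{-T}Y^T)H^I(I-YA^{-1}S^T),\qquad X^*=C^TX^*C+R^{-T}DR^{-1}.\tag{1.1}$$

Their Algorithm 6.1 combines (1.1) with vector corrections for conjugacy [16]. Their Theorem 7.1 gives its global convergence for uniformly convex functions with a bounded Hessian. For the sake of that proof, (1.1) is used only if

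$$\min_i b_i\ge\varepsilon_D\|A\|_F,\qquad \|R_{11}\tilde C_{11}R_{11}^{-1}\|_F\le\rho<1,\tag{1.2}$$

where $R_{11}$ and $\tilde C_{11}$ are leading blocks of $R$ and $R^{-1}CR$. The second condition implies $\varrho(C)\le\rho$.

Conditions (1.2) serve to bound the VM matrices from both sides. The same strategy underlies the analysis of L-BFGS [12] and of its recent safeguarded versions [11, 13]. Other symmetric updates that use several pairs at once rely on filtering [8], regularization [15] or a modified block formula [18]. We know of no convergence result for the repeated update that allows arbitrarily many repetitions while $\varrho(C)$ approaches or exceeds one. In that situation the inverse Hessian approximations have no upper bound.

In Section 3 we determine exactly when the repeated update converges, both for the Hessian approximations and for their inverses. Section 4 contains estimates that do not depend on the number of repetitions, and Section 5 describes the algorithm.

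The main result is proved in Section 6. For strongly convex functions with a Lipschitz gradient, a sufficient descent test gives R-linear convergence whatever the spectrum of $C$. This contains Theorem 7.1 of [17], and it shows that (1.2) can be replaced in their algorithm by $\varrho(C)<1$, the pivot test being kept. We also examine the method without the descent test.

In Section 7 we obtain R-superlinear convergence for twice continuously differentiable $f$, uncorrected pairs and unit trial steps, when the memory is at least the dimension and the repetitions are suitably chosen. With such a memory, a superlinear rate was obtained earlier in [3] by modifying the stored pairs so as to reproduce the full BFGS matrices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\varrho(\cdot)$ for the spectral radius and $\dagger$ for the pseudoinverse. Further, $|z|_M^2=z^TMz$, and $\preceq$ is the semidefinite order. Results of [17] are numbered as in the technical report.

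## 2 The standard BNS method

The iterates are $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, where $d_k$ is a descent direction and $t_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k.\tag{2.1}$$

Here $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$, $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. We set $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k>0$.

With $V=I-ys^T/b$, the BFGS update of a symmetric positive definite matrix $H=B^{-1}$ is (see [14])

$$H_+=\frac{ss^T}{b}+V^THV,\qquad B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{b}.\tag{2.2}$$

Consider pairs $(s_i,y_i)$, $i=1,\dots,m$, with $b_i>0$. Let $S=[s_1,\dots,s_m]$, $Y=[y_1,\dots,y_m]$ and $A=S^TY$. Let $D$ be the diagonal of $A$, let $R$ be its upper triangle including the diagonal, and put $C=AR^{-1}-I$. Applying (2.2) with these pairs in turn to $H^I=(B^I)^{-1}$ gives the BNS update [5]

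$$H_+=W+P^TH^IP,\qquad W=SR^{-T}DR^{-1}S^T,\qquad P=V_1\cdots V_m=I-YR^{-1}S^T.\tag{2.3}$$

We have $\ker W=\ker S^T$ and

$$S^TP=-CS^T,\qquad PY=-YR^{-1}(A-R).\tag{2.4}$$

If both vectors of a pair are multiplied by the same nonzero number, then $W$ and $P$ do not change and $C$ undergoes a similarity. We call the pairs *normalized* if $D=I$.

## 3 The repeated BNS update

After $r\ge1$ applications of (2.3) we obtain

$$\bar H_r=\sum_{j=0}^{r-1}(P^j)^TWP^j+(P^r)^TH^IP^r,\qquad \bar B_r=\bar H_r^{-1}.\tag{3.1}$$

The matrices $\bar B_r$ satisfy a degenerate Riccati difference equation. It is known from filtering theory that such equations can converge in the presence of unstable modes, see e.g. [7]. We give a direct proof, which also yields the exact condition and the limit.

Let $\mathcal N=\ker S^T$ and $\mathcal Y=\operatorname{range}(I-P)$. By (2.4), $C$ maps $\operatorname{range}S^T$ into itself. We denote this restriction by $C_S$, so $C_S=C$ if $S$ has full column rank.

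Let $\mathcal E_s$ and $\mathcal E_u$ be the real spectral subspaces of $P$ for the eigenvalues with $|\lambda|<1$ and $|\lambda|>1$. Choose basis matrices $Z_s,Z_u$ and write $PZ_s=Z_sT_s$, $PZ_u=Z_uT_u$. Since $I-P$ is invertible on both subspaces, they lie in $\mathcal Y$. Hence the orders of $T_s$ and $T_u$ add up to at most $m$. Terms containing an empty matrix are omitted below.

**Theorem 3.1.** *Let $b_1,\dots,b_m>0$ and let $H^I$ be symmetric positive definite.*

*(a) If $\mathcal N\cap\mathcal Y=\{0\}$, then $\bar B_r$ converges. Otherwise $\|\bar B_r\|\to\infty$. The condition holds if $A$ is nonsingular, i.e. if $-1$ is not an eigenvalue of $C$. If $S$ and $Y$ have full column rank, it holds only in that case.*

*(b) If $\mathcal N\cap\mathcal Y=\{0\}$, the limit is*

$$\bar B_\infty=B'-B'S(S^TB'S)^\dagger S^TB'+Z_sX_s^{-1}Z_s^T,\qquad B'=B^I+Z_uX_u^{-1}Z_u^T,\tag{3.2}$$

*where $X_s$ and $X_u$ are the unique solutions to the Stein equations*

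$$X_s-T_s^TX_sT_s=Z_s^TWZ_s,\qquad T_u^TX_uT_u-X_u=Z_u^TWZ_u.\tag{3.3}$$

*The dimension of $\ker\bar B_\infty$ equals the number of eigenvalues of $C_S$ with $|\lambda|\ge1$, counted with multiplicity.*

*(c) The sequence $\bar H_r$ converges if and only if $\varrho(C_S)<1$. Its limit is then $\bar B_\infty^{-1}$.*

**Proof.** (i) If $Yv\in\mathcal N$, then $Av=0$. Moreover $\mathcal Y\subset\operatorname{range}Y$, with equality if $S$ has full column rank. This gives the assertions about $A$.

Suppose that $0\ne u=(I-P)v\in\mathcal N$. Then $Pu=u$, so $z=v+ru$ satisfies $P^jz=v+(r-j)u$. Thus $z^T\bar H_rz=r|v|_W^2+|v|_{H^I}^2$, and the Schwarz inequality gives

$$u^T\bar B_ru\ge\frac{(u^Tv+r|u|^2)^2}{r|v|_W^2+|v|^2_{H^I}}\to\infty .$$

(ii) In (ii)–(v) we assume $\mathcal N\cap\mathcal Y=\{0\}$. Choose a complement $\mathcal Y'\supset\mathcal Y$ of $\mathcal N$. It is invariant under $P$, and $W$ is positive definite on it. For $z=u+\xi$ with $u\in\mathcal N$ and $\xi\in\mathcal Y'$ we have

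$$\varphi_r(z):=z^T\bar H_rz=\sum_{j=0}^{r-1}|P^j\xi|_W^2+|u+P^r\xi|^2_{H^I}.\tag{3.4}$$

The sum bounds $|\xi|$ and $|P^{r-1}\xi|$, hence also $|P^r\xi|$. The last term then bounds $|u|$. Therefore

$$|z|^2+|P^r\xi|^2\le c\,\varphi_r(z),\tag{3.5}$$

with $c$ independent of $r$ and $z$.

Since $\varrho(T_s)<1$ and $\varrho(T_u^{-1})<1$, equations (3.3) have the unique solutions

$$X_s=\sum_{j\ge0}(T_s^j)^TZ_s^TWZ_sT_s^j,\qquad X_u=\sum_{j\ge1}(T_u^{-j})^TZ_u^TWZ_uT_u^{-j}.$$

Both are positive definite. Define

$$\varphi(u+Z_s\alpha)=|\alpha|_{X_s}^2+\min_\beta\big(|\beta|_{X_u}^2+|u+Z_u\beta|_{H^I}^2\big),\qquad u\in\mathcal N,\tag{3.6}$$

and set $\varphi=\infty$ outside $\mathcal N\oplus\mathcal E_s$.

(iii) Suppose that, along a subsequence, $z_r=u_r+\xi_r\to z=u+\xi$ and $\varphi_r(z_r)\to\ell<\infty$. We show that $\ell\ge\varphi(z)$.

For each fixed $j\ge0$, the vectors $P^{r-j}\xi_r$ are bounded by (3.4)–(3.5). By a diagonal argument we may assume that they converge to vectors $v_j\in\mathcal Y'$, and then $Pv_{j+1}=v_j$. In the sum (3.4), keep only the first $J$ and the last $J$ terms. Letting $r\to\infty$ and then $J\to\infty$, we get

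$$\ell\ge\sum_{j\ge0}|P^j\xi|_W^2+\sum_{j\ge1}|v_j|_W^2+|u+v_0|^2_{H^I}.\tag{3.7}$$

Hence $P^j\xi\to0$, i.e. $\xi\in\mathcal E_s$, and also $v_j\to0$.

Since $v_i=P^jv_{i+j}$ for all $j$, the component of $v_i$ in $\mathcal E_s$ is zero. On the complementary spectral subspace $P$ is invertible, and $v_j=P^{-j}v_0\to0$ forces $v_0\in\mathcal E_u$. The right side of (3.7) is therefore at least $\varphi(z)$.

(iv) Let $z=u+Z_s\alpha$, let $\beta$ attain the minimum in (3.6), and put $z_r=z+Z_uT_u^{-r}\beta$. Then $z_r\to z$ and

$$P^jz_r=u+Z_sT_s^j\alpha+Z_uT_u^{j-r}\beta .$$

The terms of the sum (3.4) that involve both $\alpha$ and $\beta$ add up to $O(r\nu^r)$ for some $\nu<1$. Thus $\varphi_r(z_r)\to\varphi(z)$.

(v) For every $w$ we have $w^T\bar B_rw=\max_z(2w^Tz-\varphi_r(z))$, and the maximizers are bounded by (3.5). Using (iii) for the upper limit and (iv) for the lower limit, we obtain

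$$\lim_{r\to\infty}w^T\bar B_rw=\max_z\,\big(2w^Tz-\varphi(z)\big).\tag{3.8}$$

This proves (a).

By the Woodbury formula, the minimum in (3.6) equals $u^T(B')^{-1}u$. Maximization in (3.8) over $u\in\ker S^T$ gives the first two terms of (3.2), and maximization over $\alpha$ gives the third.

The value (3.8) is zero exactly when $w\perp\mathcal N\oplus\mathcal E_s$. Hence $\dim\ker\bar B_\infty=\operatorname{rank}S-\dim\mathcal E_s$. The map $S^T$ takes $\mathcal Y'$ bijectively onto $\operatorname{range}S^T$, so by (2.4) the restriction of $P$ to $\mathcal Y'$ is similar to $-C_S$. This proves (b).

(vi) Let $\varrho(C_S)<1$. If $(I-P)v\in\mathcal N$, then $(I+C_S)S^Tv=0$. Thus $S^Tv=0$ and $(I-P)v=0$. By (a) and (b), $\bar B_r$ converges to a nonsingular matrix.

Conversely, let $\bar H_r$ converge. Then $\sum_j|P^jz|_W^2<\infty$ for every $z$, so $(-C)^jS^Tz=S^TP^jz\to0$. Hence $\varrho(C_S)<1$. □

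If $\varrho(C)<1$, then $Z_u$ is empty and we can take $Z_s=YA^{-1}$, $T_s=-C$. In this case $X_s=X^*$, and (3.2) is the inverse of (1.1).

## 4 Estimates independent of the number of repetitions

In this section we consider at most $m$ normalized pairs and $H^I=\zeta I$, where

$$|s_i|\le K,\qquad |y_i|\le K,\qquad 1/K\le\zeta\le K.\tag{4.1}$$

The letters $c,c_1,c_2$ denote positive constants that depend only on $m$ and $K$, and $c$ may change from line to line. Since $R$ is unit triangular with bounded entries, $\|R^{-1}\|$, $\|P\|$ and $\|W\|$ are at most $c$.

We allow $r=\infty$ whenever $\bar B_\infty$ exists. The estimates pass to the limit, so it suffices to prove them for finite $r$.

Although $\bar B_r$ has no uniform positive lower bound, the next lemma restricts the directions in which it can be small.

**Lemma 4.1.** *Let (4.1) hold. Then for all $r$ and all $y,w\in\mathcal R^N$,*

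$$|y^Tw|\le c_1\Big(|y|\,(w^T\bar B_rw)^{1/2}+|Py|\,|w|\Big).$$

**Proof.** The subspace $\mathcal Y=\operatorname{range}(I-P)$ is invariant under $P$ and has dimension at most $m$. Multiplying the characteristic polynomial of $P$ on $\mathcal Y$ by $t-1$, we get a real polynomial of degree at most $m+1$ that annihilates $P$. Number its roots, with multiplicity, so that $|\lambda_l|\le1/2$ exactly for $l\le p$. Put

$$z_0=\prod_{l>p}(I-P/\lambda_l)\,y,\qquad z_l=(P-\lambda_lI)z_{l-1},\quad l=1,\dots,p.$$

Then $z_0$ is real, $z_p=0$ and $|z_l|\le c|y|$. The polynomial defining $z_0$ has bounded coefficients and constant term one, so $|z_0-y|\le c|Py|$.

Let $a_l=\sum_{j=0}^r|P^jz_l|$. From $P^{j+1}z_{l-1}=\lambda_lP^jz_{l-1}+P^jz_l$ we obtain

$$a_{l-1}\le|z_{l-1}|+a_{l-1}/2+a_l,\qquad l=1,\dots,p.$$

Since $a_p=0$, this yields $a_0\le c|y|$. By (3.1),

$$z_0^T\bar H_rz_0\le(\|W\|+\zeta)\,a_0^2\le c|y|^2.$$

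The assertion now follows from

$$|y^Tw|\le(z_0^T\bar H_rz_0)^{1/2}(w^T\bar B_rw)^{1/2}+|y-z_0|\,|w|.\qquad\square$$

**Lemma 4.2.** *Let (4.1) hold and let $0<\delta\le1$.*

*(a) If $\|C\|\le1/2$, then $\bar B_r\succeq I/c_2$ for all $r$.*

*(b) If $|\det A|\ge\delta$, then $\bar B_r\preceq(c_2/\delta^2)I$ for all $r$.*

*(c) In all cases $\bar B_1\preceq c_2I$.*

**Proof.** For every $z$ we have

$$P^rz=z-Y\sum_{j=0}^{r-1}R^{-1}S^TP^jz.\tag{4.2}$$

If $\|C\|\le1/2$, then $|S^TP^jz|\le2^{-j}|S^Tz|$ by (2.4). Now (3.1) and (4.2) give $z^T\bar H_rz\le c|z|^2$, which is (a).

If $|\det A|\ge\delta$, then $\|A^{-1}\|\le c/\delta$. The matrix $\Pi=I-YA^{-1}S^T$ satisfies $\Pi Y=0$, so $\Pi P=\Pi$ and $z=\Pi P^rz+YA^{-1}S^Tz$. Both $|P^rz|^2$ and $|S^Tz|^2$ are at most $c\,z^T\bar H_rz$ by (3.1). Hence $|z|^2\le(c/\delta^2)\,z^T\bar H_rz$, which is (b).

Finally, (2.2) gives $\bar B_1\preceq I/\zeta+YY^T$. □

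## 5 Implementation

We permit the vector corrections of [16, 17], but do not require them. The stored pair is

$$\tilde s_k=s_k-\sum_{i\in\mathcal I_k}\frac{s_k^T\tilde y_i}{\tilde b_i}\,\tilde s_i,\qquad \tilde y_k=y_k-\sum_{i\in\mathcal I_k}\frac{\tilde s_i^Ty_k}{\tilde b_i}\,\tilde y_i,\qquad \tilde b_k=\tilde s_k^T\tilde y_k.\tag{5.1}$$

Here $\mathcal I_k$ is a set of stored indices equal to $\emptyset$, $\{k-1\}$ or $\{k-2,k-1\}$. The last choice is allowed only if $\tilde s_{k-1}^T\tilde y_{k-2}=\tilde s_{k-2}^T\tilde y_{k-1}=0$. In every case $\tilde s_k^T\tilde y_i=0$ for $i\in\mathcal I_k$. As in [17, (7.9)], we require

$$\tilde b_k\ge\delta_1b_k,\qquad |\tilde s_i|\le\Delta|s_i|,\quad|\tilde y_i|\le\Delta|y_i|\quad(i\in\mathcal I_k).\tag{5.2}$$

The choice $\mathcal I_k=\emptyset$ always satisfies (5.2).

Since $\bar B_\infty$ can be singular, we define the direction for any positive semidefinite $B$. If $g\in\operatorname{range}B$, we set $d=-B^\dagger g$. Otherwise $g$ has a nonzero component in $\ker B$, and we take any $d\in\ker B$ with $g^Td=-\zeta|g|^2$. In both cases $d$ is a descent direction, and either $Bd=-g$ or $Bd=0$.

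Our only test on the repeated update is the sufficient descent condition known from conjugate gradient methods [9]:

$$-g^Td\ge\zeta|g|^2/\Theta.\tag{5.3}$$

It holds whenever $B\preceq(\Theta/\zeta)I$. It places no upper bound on $|d|$, so it does not by itself control the angle between $d$ and $-g$.

**Algorithm 5.1**

*Data:* A memory size $m\ge1$, line search parameters $\varepsilon_1,\varepsilon_2$, correction parameters $\delta_1\in(0,1)$, $\Delta>1$, and a threshold $\Theta\ge1$.

*Step 0: Start.* Choose $x_0$ and set $d_0=-g_0$, $k=0$.

*Step 1: Line search.* Stop if $g_k=0$. Otherwise find $x_{k+1}$ satisfying (2.1) and set $\zeta_k=b_k/|y_k|^2$.

*Step 2: Storage.* Store a pair (5.1) satisfying (5.2), and keep only the $m$ latest pairs.

*Step 3: Repetition.* Choose any $r_k\in\{1,2,\dots,\infty\}$, where $\infty$ is allowed if $\bar B_\infty$ exists. Set $B_{k+1}=\bar B_{r_k}$, formed from the stored pairs and $H^I=\zeta_kI$.

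*Step 4: Direction.* Compute $d_{k+1}$ from $B_{k+1}$, $g_{k+1}$ and $\zeta_k$. If $r_k>1$ and (5.3) fails, reset $r_k=1$ and recompute $B_{k+1}$ and $d_{k+1}$. Increase $k$ by one and go to Step 1.

Every $\bar B_r$ agrees with $B^I$ on the orthogonal complement of the columns of $S$ and $Y$. Thus an iteration needs $O(mN)$ operations, together with work on matrices of order at most $2m$.

## 6 Global convergence

From now on we suppose that $g_k\ne0$ for all $k$. The following assumption is implied by Assumption 7.1 of [17].

**Assumption 6.1.** *The function $f$ is differentiable and strongly convex with modulus $\underline G>0$, and $\nabla f$ is Lipschitz continuous with constant $\overline G$.*

Let $x^*$ be the minimizer and $f^*=f(x^*)$. We use the standard inequalities

$$\underline G|s_k|^2\le b_k,\qquad |y_k|^2\le\overline Gb_k,\qquad |g_k|^2\ge2\underline G(f_k-f^*).\tag{6.1}$$

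The second condition in (2.1) gives $\overline Gt_k|d_k|^2\ge(1-\varepsilon_2)|g_k^Td_k|$. The first one then gives

$$f_k-f_{k+1}\ge\frac{\varepsilon_1(1-\varepsilon_2)}{\overline G}\,\frac{(g_k^Td_k)^2}{|d_k|^2}.\tag{6.2}$$

We write $\hat s_k=\tilde s_k/\tilde b_k^{1/2}$ and $\hat y_k=\tilde y_k/\tilde b_k^{1/2}$. The first lemma is essentially [17, (7.11)–(7.12)].

**Lemma 6.1.** *Under Assumption 6.1, the pairs $(\hat s_k,\hat y_k)$ and the numbers $\zeta_k$ satisfy (4.1), with $K$ depending only on $\underline G,\overline G,\delta_1,\Delta$.*

**Proof.** For $i\in\mathcal I_k$, (5.2) and (6.1) give

$$|\tilde s_i||\tilde y_i|/\tilde b_i\le\theta:=(\Delta^2/\delta_1)(\overline G/\underline G)^{1/2}.$$

Thus $|\tilde s_k|\le(1+2\theta)|s_k|$ and $|\tilde y_k|\le(1+2\theta)|y_k|$ by (5.1). The bounds for $\hat s_k,\hat y_k$ follow from $\tilde b_k\ge\delta_1b_k$ and (6.1). Also $1/\overline G\le\zeta_k\le1/\underline G$ by (6.1) and the Schwarz inequality. □

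The next lemma is a self-correcting property in the spirit of Byrd and Nocedal [4], but its proof uses no trace or determinant estimate. A step with a small Rayleigh quotient enlarges a nearly triangular trailing block of $A$, much as exact line searches enlarge the set of conjugate steps for BFGS on a quadratic [14]. Once all of $A$ is nearly triangular, $C$ is small.

**Lemma 6.2.** *Let Assumption 6.1 hold and put $q_k=d_k^TB_kd_k/|d_k|^2$. There is $c_*>0$, depending only on $m,\underline G,\overline G,\delta_1,\Delta$, such that Algorithm 5.1, with or without the test (5.3), satisfies*

$$\max(q_{k+1},\dots,q_{k+m})\ge c_*,\qquad k\ge0.$$

**Proof.** Denote the maximum by $\epsilon^2$, where $\epsilon\ge0$. Put $e_0=0$ and

$$e_j=\max\{|\hat s_l^T\hat y_i|:\ k\le i<l\le k+j\},\qquad j=1,\dots,m-1.$$

Let $0\le j\le m-2$, $l=k+j+1$ and $k\le i<l$. The pairs $k,\dots,l-1$ are the latest ones used to form $B_l$. For the normalized pairs, the nonzero entries in the column of $A-R$ belonging to pair $i$ are among the numbers $\hat s_p^T\hat y_i$, $i<p<l$. Hence $|P\hat y_i|\le ce_j$ by (2.4). Lemma 4.1 with $w=s_l$ gives

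$$|s_l^T\hat y_i|\le c(\epsilon+e_j)|s_l|.$$

If $i\in\mathcal I_l$, then $\tilde s_l^T\hat y_i=0$. Otherwise every $p\in\mathcal I_l$ satisfies $i<p<l$, and (5.1) yields

$$|\tilde s_l^T\hat y_i|\le|s_l^T\hat y_i|+\sum_{p\in\mathcal I_l}|s_l^T\hat y_p|\,|\hat s_p^T\hat y_i|\le c(\epsilon+e_j)|s_l|.$$

Since $\tilde b_l\ge\delta_1\underline G|s_l|^2$, we obtain $e_{j+1}\le c(\epsilon+e_j)$. By induction, $e_{m-1}\le c\epsilon$.

The matrix $B_{k+m}$ is formed from exactly the pairs $k,\dots,k+m-1$. For these normalized pairs, $\|C\|=\|(A-R)R^{-1}\|\le c_3\epsilon$ with some constant $c_3>0$. Either $\epsilon>1/(2c_3)$, or Lemma 4.2(a) gives $\epsilon^2\ge q_{k+m}\ge1/c_2$. □

**Theorem 6.1.** *Let Assumption 6.1 hold. Then, for every choice of the numbers $r_k$, Algorithm 5.1 satisfies*

$$f_{k+m}-f^*\le(1-\gamma/\Theta)(f_k-f^*),\qquad k\ge1,\tag{6.3}$$

*where $\gamma\in(0,1)$ depends only on $m,\underline G,\overline G,\delta_1,\Delta,\varepsilon_1,\varepsilon_2$. In particular, $x_k\to x^*$ and $g_k\to0$ R-linearly.*

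**Proof.** By Lemma 6.2 there is $j\in\{k,\dots,k+m-1\}$ with $q_j\ge c_*$. Then $B_jd_j\ne0$, so $B_jd_j=-g_j$.

We have $-g_j^Td_j\ge|g_j|^2/(c\Theta)$, by (5.3) if $r_{j-1}>1$ and by Lemma 4.2(c) otherwise. Therefore

$$\frac{(g_j^Td_j)^2}{|d_j|^2}=q_j\,(-g_j^Td_j)\ge\frac{2c_*\underline G}{c\,\Theta}(f_j-f^*).$$

By (6.2), $f_{j+1}-f^*\le(1-\gamma/\Theta)(f_j-f^*)$. Since $f_k$ decreases, (6.3) follows. The last assertion follows from $\underline G|x_k-x^*|^2\le2(f_k-f^*)$ and $|g_k|\le\overline G|x_k-x^*|$. □

Besides (1.2), the method of [17] requires a factorization $A=UL$, with $U$ upper triangular, $L$ unit lower triangular and $|U_{ii}|\ge\delta_5\operatorname{Tr}A$. We apply this pivot test to every diagonal entry of $U$, as described in the text of [17, Section 6].

**Corollary 6.1.** *Let Assumption 6.1 hold. Each of the following methods converges R-linearly, at a rate independent of $N$:*

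*(a) Algorithm 5.1 with (5.3) replaced by $|\det A|\ge\delta\det D$, for a fixed $\delta\in(0,1]$;*

*(b) Algorithm 6.1 of [17];*

*(c) Algorithm 6.1 of [17] with the pivot test kept and both conditions (1.2) replaced by $\varrho(C)<1$.*

**Proof.** In (a), Lemmas 6.1 and 4.2(b) show that (5.3) holds automatically for some $\Theta$ independent of $N$ and $k$. Thus Theorem 6.1 applies.

The methods (b) and (c) satisfy (5.1)–(5.2) and use $r_k\in\{1,\infty\}$. If $r_k=\infty$ in (b), then

$$|\det A|/\det D=|\det(I+C)|\ge(1-\rho)^m.$$

If $r_k=\infty$ in (c), then $|\det A|\ge(\delta_5\operatorname{Tr}A)^m\ge\delta_5^m\det D$. Both methods are therefore instances of (a). □

The condition in (a) only keeps the spectrum of $C$ away from the point $-1$.

### 6.1 The method without the descent test

With two stored pairs, convergence itself needs no test.

**Theorem 6.2.** *Let Assumption 6.1 hold. Consider Algorithm 5.1 with $m=2$, without corrections and without the test (5.3). Suppose that $r_k=\infty$ is chosen only if $\varrho(C_S)<1$. Then $g_k\to0$.*

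**Proof.** All matrices $H_k=B_k^{-1}$ exist by Theorem 3.1(c). Suppose that the assertion is false. Then $\lim f_k>f^*$, so $|g_k|$ is bounded above and away from zero. By (6.2), $g_k^Td_k/|d_k|\to0$, and thus $\hat s_k^Tg_k\to0$. Below, $k$ is large and $c$ is independent of $k$.

Suppose that $q_k\to0$ along a subsequence. Lemma 4.1 gives $\hat s_k^T\hat y_{k-1}\to0$, because $P$ annihilates the last column of $Y$. For the normalized pairs defining $B_{k+1}$ we then have $C\to0$ and $\det A\to1$. By Lemma 4.2, $B_{k+1}$ is bounded on both sides, which contradicts $g_{k+1}^Td_{k+1}/|d_{k+1}|\to0$. Hence $q_k\ge1/c$ and

$$|d_k|=-g_k^Td_k/(q_k|d_k|)\to0.$$

Put $z_k=V_{k-1}g_k=V_{k-1}g_{k-1}$ and $\tau_k=z_k^TH_kz_k$. Then $1/c\le|z_k|\le c$. Since $H_k\hat y_{k-1}=\hat s_{k-1}$ and $\hat s_{k-1}^Tz_k=0$, we have $\tau_k=-d_k^Tz_k$. Consequently

$$0<\tau_k\le c\,|d_k|\,|\hat s_k^Tz_k|,\qquad\tau_k\to0.\tag{6.4}$$

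Fix $k$ and set $a=\hat s_k^T\hat y_{k-1}$, $\lambda=a\,\hat s_{k-1}^T\hat y_k$, $\xi_{-1}=0$ and $\xi_j=\lambda^j\,\hat s_{k-1}^Tz_{k+1}$ for $j\ge0$. Substituting $z_k=V_{k-1}g_k$ and $z_{k+1}=V_kg_k$, we get

$$\hat s_k^Tz_k=(1-\lambda)\,\hat s_k^Tg_k-a\xi_0.\tag{6.5}$$

For the normalized pairs $k-1,k$, relation (2.4) gives $R^{-1}S^TP^jz_{k+1}=(\xi_j,-a\xi_{j-1})^T$.

Let $r=r_k$ if this number is finite. Otherwise choose a finite $r$ with $z_{k+1}^T\bar H_rz_{k+1}\le2\tau_{k+1}$. With $\sigma=\sum_{j=0}^{r-1}\xi_j$, relations (3.1) and (4.2) yield

$$\sum_{j=0}^{r-1}\xi_j^2+\zeta_k\big|z_{k+1}-\sigma\hat y_{k-1}+a(\sigma-\xi_{r-1})\hat y_k\big|^2\le2\tau_{k+1}.$$

Since $\tau_{k+1}\to0$ and $|z_{k+1}|\ge1/c$, this forces $|\sigma|\ge1/c$.

Let $\bar\xi=\max_{0\le j<r}|\xi_j|$. For $0\le\nu\le1$ we have $\sum_{j<r}\nu^{2j}\ge\frac12\sum_{j<r}\nu^j$. Applied to the geometric sequence $|\xi_j|$, read from its largest term, this gives $\sum_{j<r}\xi_j^2\ge\bar\xi|\sigma|/2$. Thus $\bar\xi\le c\tau_{k+1}$.

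From $(1-\lambda)\sigma=\xi_0-\lambda\xi_{r-1}$ we also get $|1-\lambda|\le c\tau_{k+1}$. Now (6.4)–(6.5) give $\tau_k\le c|d_k|\tau_{k+1}$. Since $|d_k|\to0$, the positive sequence $\tau_k$ is eventually increasing. This contradicts $\tau_k\to0$. □

A uniform estimate such as (6.3), however, fails without a test. This is so even for one fixed smooth function with $\varrho(C)<1$.

**Theorem 6.3.** *For all Wolfe parameters there is $f\in C^\infty(\mathcal R^2)$ that satisfies Assumption 6.1, has $f^*<0$, and has the following property. Consider Algorithm 5.1 with $m=2$ and $r_k=\infty$, without corrections and without the test (5.3). For every $T$ there are a starting point with $f_0<1$ and Wolfe stepsizes such that $\varrho(C)<1$ in the first $T$ iterations and $f_T>0$.*

**Proof.** Fix $0<\nu<\min(\varepsilon_2,1-2\varepsilon_1)$ and let

$$f(u,v)=u^2/2+v^2+v\,\psi(u)\chi(u,v),\qquad\psi(u)=a(1+u)(\nu-u).$$

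Here $\chi$ is smooth, has compact support and equals one on $[-2,2]^2$. Assumption 6.1 holds for small $a>0$. Since $f(0,0)=0$ and $\nabla f(0,0)=(0,a\nu)^T\ne0$, we have $f^*<0$.

Start from $(-1,\omega)$ and choose the stepsizes so that the first coordinates of the iterates are $u_0=-1$ and $u_k=\nu^k$, $k\ge1$. All limits below are for $\omega\to0+$ with $k$ fixed.

Scale the pairs so that $s_k=(1,\sigma_k)^T$ and $y_k=(\alpha_k,\beta_k)^T$. Put $p_k=(0,1)^T-(\beta_k/b_k)s_k$. Then $V_k^Tz=(z_2-\sigma_kz_1)p_k$ for every $z=(z_1,z_2)^T$. By (2.2),

$$H_{k+1}=s_ks_k^T/b_k+h_kp_kp_k^T$$

for some number $h_k>0$.

Let $\eta_k=\sigma_{k+1}-\sigma_k$. We show by induction that $\sigma_k\to0$, that $\eta_0<0$, and that $\eta_k>0$ for $k\ge1$.

If $\sigma_0,\dots,\sigma_k\to0$, then $x_{k+1}\to(u_{k+1},0)$, $b_k\to1$ and

$$\beta_k\to a(\nu-1-u_k-u_{k+1}),\qquad p_k^Tg_{k+1}\to a(\nu+u_ku_{k+1}).\tag{6.6}$$

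If also $h_kp_k^Tg_{k+1}\to0$, then $d_{k+1}\to(-u_{k+1},0)^T$. In that case the next prescribed stepsize is positive and

$$\eta_k=h_k\,p_k^Tg_{k+1}/(u_{k+1}+o(1)).\tag{6.7}$$

For $k=0$ we have $C=0$, $\sigma_0=-2\omega(1+o(1))$, $\beta_0=2\sigma_0$ and $h_0=\zeta_0(1+\sigma_0^2)\to1$. Moreover $p_0^Tg_1=p_0^Tg_0=-2\omega(1+o(1))$. Hence $\eta_0<0$ and $\eta_0\to0$.

Let $k\ge1$ and $\eta=\eta_{k-1}$. The eigenvalues of $C$ are $0$ and $-\lambda$, where

$$\lambda=\Big(1-\frac{\eta\beta_k}{b_k}\Big)\Big(1+\frac{\eta\beta_{k-1}}{b_{k-1}}\Big)=1-\eta\,\big(a(u_{k-1}-u_{k+1})+o(1)\big).$$

The difference $u_{k-1}-u_{k+1}$ is negative for $k=1$ and positive for $k\ge2$, so it has the sign of $\eta$. Thus $0<\lambda<1$ for small $\omega$.

One more pass through the two pairs changes the coefficient $h$ of $p_kp_k^T$ into

$$\lambda^2h+\eta^2\Big(\frac1{b_{k-1}}+\frac{(1+\eta\beta_{k-1}/b_{k-1})^2}{b_k}\Big).$$

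Therefore $h_k=\eta^2(2+o(1))/(1-\lambda^2)=O(|\eta|)\to0$. By (6.6)–(6.7), $\eta_k>0$ and $\eta_k\to0$. This completes the induction.

In the limit, (2.1) reduces to $2\varepsilon_1-1\le u_{k+1}/u_k\le\varepsilon_2$. Both inequalities are strict, since $u_{k+1}/u_k=\pm\nu$. Hence the first $T$ steps satisfy (2.1) for small $\omega$. Finally, $f_0\to1/2$ and $f_T\to u_T^2/2>0$. □

## 7 Superlinear convergence

In this section Assumption 6.1 holds, $f$ is twice continuously differentiable near $x^*$, and Algorithm 5.1 is used without corrections. Let $G=\nabla^2f(x^*)$ and let $\kappa$ be its condition number. Theorem 6.1 gives $x_k\to x^*$, and therefore $\hat y_k-G\hat s_k\to0$.

We first show that all stored secant conditions hold asymptotically. No linear independence of the steps is needed.

**Lemma 7.1.** *Under the assumptions of this section, suppose that along a subsequence $r_k\to\infty$ (the value $\infty$ being allowed), $B_{k+1}\to B^*$, and the normalized matrices $S$ defining $B_{k+1}$ tend to $S^*$. Then $B^*S^*=GS^*$.*

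**Proof.** If $r_k=\infty$, we replace it by a finite $r\ge k$ with $\|\bar B_r-\bar B_\infty\|\le1/k$. Formula (2.2) is invariant under linear changes of variables. Hence we may assume that $G=I$, the matrices $H^I$ now forming some bounded positive definite sequence.

The corresponding matrices $P_k$ tend to a product $P_*$ of orthogonal projections. Also $W_k\to W_*=I-P_*^TP_*$, because an update with $y=s$ leaves $I$ unchanged.

Let $\mathcal L=\operatorname{range}S^*$. The matrix $P_*$ is the identity on $\mathcal L^\perp$ and maps $\mathcal L$ into itself. Its norm on $\mathcal L$ is less than one, since a vector whose length is preserved by all the projections is orthogonal to $\mathcal L$. Choose $\nu<1$ greater than this norm and put

$$\Pi_k=\frac1{2\pi\mathrm i}\oint_{|t|=\nu}(tI-P_k)^{-1}dt .$$

For large $k$ the resolvents on this circle are uniformly bounded. Hence $\Pi_k$ tends to the orthogonal projector onto $\mathcal L$, and $\|P_k^j\Pi_k\|\le c\nu^j$ with $c$ independent of $j$ and $k$. Moreover $\|P_k\|\le\nu^{-1/2}$ for large $k$.

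Let $s\in\mathcal L$ and $z_k=\Pi_ks$, so that $z_k\to s$. When (3.1) is applied to $z_k$, the $j$th term is $O(\nu^{j/2})$ and the last term is $O(\nu^{r_k/2})$, uniformly in $k$. By dominated convergence,

$$\bar H_{r_k}z_k\to\sum_{j\ge0}(P_*^j)^T(I-P_*^TP_*)P_*^j\,s=s.$$

Multiplying by $\bar B_{r_k}\to B^*$, we get $s=B^*s$. □

Call $r$ *admissible* in iteration $k$ if $\bar B_r$ exists and $\bar B_r\preceq(\Theta/\zeta_k)I$. We use the following rule in Step 3.

**Rule 7.1.** Take $r_k=\infty$ if it is admissible. Otherwise take the largest power of two $r$ such that $1,2,4,\dots,r$ are all admissible, or take $r_k=1$ if there is none.

By Theorem 3.1(a), if $\infty$ is not admissible, then no sufficiently large $r$ is. So the rule is well defined. The resulting $r_k$ is never reset in Step 4.

**Theorem 7.1.** *Under the assumptions of this section, let $r_k$ be chosen by Rule 7.1 with $\Theta>\kappa$, and let $t_k=1$ whenever this value satisfies (2.1). Suppose that all steps lie in a subspace of dimension $n\le m$, as is the case if $N\le m$. Then*

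$$\lim_{k\to\infty}\frac{f_{k+n+1}-f^*}{f_k-f^*}=0,\tag{7.1}$$

*and hence $x_k\to x^*$ R-superlinearly.*

**Proof.** The matrices $B_k$ are bounded, by the rule and Lemma 4.2(c).

We show that $r_k\to\infty$. Fix a finite $r$ and take any subsequence on which the normalized pairs converge and $\zeta_k\to\zeta$. Let $\mu$ be the smallest eigenvalue of $G$. Then $\zeta\mu\le1$, because $\zeta=s^TGs/|Gs|^2$ for some $s\ne0$. The limit $H$ of $\bar H_r$ satisfies

$$G^{1/2}HG^{1/2}=I+Q^T(\zeta G-I)Q\succeq\zeta\mu I,$$

where $Q$ is a product of orthogonal projections. Thus $H^{-1}\preceq(\kappa/\zeta)I$. Since $\Theta>\kappa$, every fixed $r$ is admissible for all large $k$, and so $r_k\to\infty$.

Suppose that the quotient in (7.1) stays above a positive number along a subsequence. Refine the subsequence so that $\hat s_{k+j}\to w_j$ for $-m\le j\le n$, and so that $B_{k+1},\dots,B_{k+n}$ converge.

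We count dimensions, as is done for the SR1 method in [10]. The $n+1$ nonzero vectors $w_0,\dots,w_n$ are linearly dependent, so $w_j\in\operatorname{span}(w_0,\dots,w_{j-1})$ for some $1\le j\le n$. Put $l=k+j$. Since $j\le m$, the pairs $k,\dots,l-1$ are all used in $B_l$. Lemma 7.1 gives $B_l\hat s_l\to Gw_j\ne0$. Hence $B_ld_l=-g_l$ for large $k$, and

$$|g_l+Gd_l|=o(|d_l|).$$

This is the condition of Dennis and Moré [6]. It implies $d_l=-G^{-1}g_l+o(|g_l|)$ and $|x_l+d_l-x^*|=o(|x_l-x^*|)$. Consequently

$$f(x_l+d_l)-f_l=\big(\tfrac12+o(1)\big)g_l^Td_l,\qquad\nabla f(x_l+d_l)^Td_l=o(|g_l^Td_l|).$$

Since $\varepsilon_1<1/2$, the unit step is accepted for large $k$. Thus $f_{l+1}-f^*=o(f_l-f^*)$. As the function values decrease and $k\le l\le k+n$, this contradicts the choice of the subsequence. □

## 8 Conclusions

The repeated BNS update has a limit in the Hessian form whenever $S^TY$ is nonsingular. This limit is obtained from two Stein equations of total order at most $m$.

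For strongly convex functions with a Lipschitz gradient, the method needs no upper bound on its inverse Hessian approximations. A sufficient descent test, or a determinant test, gives R-linear convergence for any number of repetitions. Under the additional assumptions of Theorem 7.1, repetition yields a superlinear rate.

The constant $\gamma$ supplied by our proof deteriorates quickly with $m$ and $\overline G/\underline G$, and we do not claim that it is sharp. Whether Theorem 6.2 extends to $m\ge3$ remains open. We have not tested the method numerically.
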